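# A Tight $n/\log\log n$ Rank Bound for Strongly Admissible and for Symmetric Admissible Cutting-Plane Proof Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pokutta and Schulz axiomatized cutting-plane proof systems and proved that every admissible system needs $\Omega(n/\log n)$ rounds to refute certain integer-empty polytopes in the $n$-dimensional 0/1-cube. We raise this bound to $\Omega(n/\log\log n)$ for every admissible system that is strongly admissible in their sense or commutes with permutations of the coordinates. For fixed $\epsilon>0$, the bound applies to each integer-empty polytope that meets all faces of some dimension $k\le(1/2-\epsilon)n$. It also applies to an explicit family defined by polynomially many inequalities. We then construct an admissible system with both properties that refutes every integer-empty polytope in the cube in $O(n/\log\log n)$ rounds. Hence our bound is tight, and the linear lower bound conjectured for strongly admissible systems is false. Some hypothesis beyond admissibility is necessary: an admissible system that exploits the order of the coordinates attains $O(n/\log n)$.

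*Key words and phrases.* Integer programming, proof complexity, cutting planes, rank, hypercontractivity.

## 1 Introduction.

A cutting-plane procedure tightens a polytope $P\subseteq[0,1]^n$ without removing any of its integral points. If $P$ has no such points, iterating the procedure until nothing is left proves this fact, and the number of rounds is the rank of $P$. For Gomory-Chvátal cuts, matrix cuts and split cuts, the rank can be as large as $n$ (Chvátal et al. [1989], Cook and Dash [2001], Cornuéjols and Li [2002]). To explain this common behavior, Pokutta and Schulz [2013] introduced the class of *admissible* procedures. Their main result, Theorem 6.5, says that every admissible procedure has rank $\Omega(n/\log n)$ on each integer-empty polytope that meets all faces of a fixed dimension. For the subclass of *strongly admissible* procedures, they announced a worst-case bound of $\omega(n/\log n)$ without proof and conjectured $\Omega(n)$.

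We show that the correct order is $n/\log\log n$. Call an admissible procedure *regular* if it is strongly admissible or commutes with permutations of the coordinates. The classical procedures named above are regular. We prove that every regular procedure has rank $\Omega(n/\log\log n)$ on each integer-empty polytope that meets all $k$-dimensional faces, where $k$ may now be as large as $(1/2-\epsilon)n$ (Theorem 4.5). The same bound holds for a single family of polynomial-size systems, simultaneously for all regular procedures (Corollary 6.2). In the other direction, we construct a strongly admissible procedure that commutes with permutations and has rank $O(n/\log\log n)$ on all integer-empty polytopes in the cube (Theorem 5.6). This disproves the conjecture.

The bound $\Omega(n/\log n)$ has been regarded as tight because of the operator "+" of Pokutta and Schulz, which commutes with permutations. There is no conflict with our result, because "+" violates the axiom on coordinate duplications (Remark 5.8). We repair their tightness statement with an admissible operator that depends on the order of the coordinates (Proposition 5.7). In particular, regularity cannot be dropped from our main theorem.

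Several earlier ideas enter the proofs. Tracking the 0/1 points that violate an inequality is the method of Pokutta and Schulz [2013]. Showing that a point survives because nearby points survived earlier is the protection-lemma method; see Buresh-Oppenheim et al. [2003]. Linear bounds for polynomial-size systems are known for particular procedures, including lattice cuts of fixed dimension (Dash and Dubey [2021]) and semantic cuts with two premises (Fleming et al. [2021]). These results do not cover arbitrary procedures with polynomially many premises. From Fleming et al. we borrow the use of parity gadgets and the idea of setting a parity while keeping an inequality violated. Random identifications of variables also occur in the analysis of Boolean functions (Braverman et al. [2021], Banakh and Michno [2026]). The axioms themselves were studied further by Dey and Pokutta [2014] and by Cornuéjols and Patil [2026]. The latter show that "+" fails a different condition, namely commuting with restriction to arbitrary faces of $P$.

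The new ingredient in our lower bound is the combined use of two axioms. A cut may depend on polynomially many inequalities, but after coordinates are identified, the polynomial is evaluated at the smaller dimension. We reduce the dimension to a power of $\log n$ in $O(\log\log n)$ random steps, each of which loses only a constant factor. It follows that a cut behaves, in measure, as if it had polylogarithmically many premises.

Section 2 recalls the axioms, and Section 3 analyzes one random identification. The lower bound is proved in Section 4 and the matching upper bound in Section 5. Section 6 treats systems of polynomial size.

## 2 Regular Cutting-Plane Proof Systems.

All polytopes are rational and lie in a unit cube. A *face* is a nonempty face of that cube; it fixes some coordinates to 0 or 1 and leaves the others *free*. The map $\varphi_F$ deletes the coordinates fixed by the face $F$. We write $P_I$ for the integer hull of $P$, and $\|\cdot\|$ for the Euclidean norm. Given inequalities $a_ix\le b_i$, $i\in[m]$, and a set $I\subseteq[m]$, let
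$$P[I]=\{x\in[0,1]^n: a_ix\le b_i\text{ for all }i\in I\}.$$

**Definition 2.1.** *An operator $M$ on polytopes is* admissible *(Pokutta and Schulz [2013]) if it satisfies the following conditions.*

1. *$P_I\subseteq M(P)\subseteq P$.*
2. *$P\subseteq Q$ implies $M(P)\subseteq M(Q)$.*
3. *$M(P\cap F)=M(P)\cap F$ for every face $F$.*
4. *If $x_i<1$ on $P$, then $x_i=0$ on $M(P)$. If $x_i>0$ on $P$, then $x_i=1$ on $M(P)$.*
5. *$M$ commutes with the flips $x_i\mapsto1-x_i$ and the duplications $x\mapsto(x,x_i)$.*
6. *There is a polynomial $p$ such that, if $P\subseteq[0,1]^n$ is given by $a_ix\le b_i$, $i\in[m]$, then each inequality valid for $M(P)$ is valid for $M(P[I])$ for some $I\subseteq[m]$ with $|I|\le p(n)$.*

*We call an admissible operator* regular *if it satisfies at least one of the following.*

7. *$\varphi_F(M(P\cap F))=M(\varphi_F(P\cap F))$ for every face $F$.*
8. *$M$ commutes with permutations of the coordinates.*

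Properties 1–7 are Pokutta and Schulz's definition of *strongly admissible*. We call an operator with Property 8 *symmetric*. We may assume that $p$ is nondecreasing. The $j$-th iterate of $M$ is $M^{(j)}$. If $P_I=\emptyset$, then $\mathrm{rk}_M(P)$ is the least $j$ with $M^{(j)}(P)=\emptyset$.

Regularity is used only through the next lemma.

**Lemma 2.2.** *Let $M$ be regular, let $F$ be a face, and let $1\le K\le\dim F$. Let $R\subseteq F$ be a polytope on which each free coordinate of $F$ coincides with one of the first $K$ free coordinates. If $cx\le\delta$ is valid for $M(R\cap P[I])$, then it is valid for $M(R\cap P[I'])$ for some $I'\subseteq I$ with $|I'|\le p(K+1)$.*

*Proof.* We first find an injective affine map $\pi:[0,1]^{K'}\to[0,1]^n$, with $K'\le K+1$, that commutes with $M$ and whose image contains $R$. Under Property 7, apply duplications to $K$ variables to produce all free coordinates, and then insert the fixed coordinates. Under Property 8, produce the fixed coordinates, if there are any, from one additional variable $z$. Put $z$ where $F$ has a 0 and $1-z$ where $F$ has a 1. The resulting map is a composition of duplications, flips and a permutation.

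The inequality $c\,\pi(z)\le\delta$ is valid for $M(Q)$, where $Q=\pi^{-1}(R\cap P[I])$. Describe $Q$ by pulling back the inequalities in $I$ and a description of $R$. Property 6 selects at most $p(K+1)$ of these inequalities. Let $I'$ consist of the selected ones that come from $I$. By Property 2, $c\,\pi(z)\le\delta$ is valid for $M(\pi^{-1}(R\cap P[I']))$. Now apply $\pi$. □

## 3 Random Identification of Coordinates.

For $y\in[0,1]^d$, let $\mu_y$ be the product measure on $\{0,1\}^d$ with mean $y$. We need a hypercontractive inequality for several weakly dependent points. Its proof follows the classical scheme of a two-point estimate and tensorization (Bonami [1970]).

**Lemma 3.1.** *Let $y\in[1/5,4/5]^d$, $q\ge2$, $0<\epsilon\le1$ and $\eta,\zeta\ge0$, where $5\eta q\le1$ and $\eta^2q+10^q\zeta\le\epsilon/200$. Let $x^1,\dots,x^q$ be random points, each with law $\mu_y$. Suppose that the $d$ columns $(x^1_i,\dots,x^q_i)$ are independent and that*
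$$\Big|\mathbb E\prod_{s\in S}(x^s_i-y_i)\Big|\le\eta^{|S|}+\zeta\qquad\text{for all } i\in[d]\text{ and }S\subseteq[q]\text{ with }|S|\ge2.$$
*Then $\Pr[x^1,\dots,x^q\in U]\le\mu_y(U)^{q/(1+\epsilon)}$ for all $U\subseteq\{0,1\}^d$.*

*Proof.* Put $a=1+\epsilon$. We prove $\mathbb E\prod_sf_s(x^s)\le\prod_s\|f_s\|_{L^a(\mu_y)}$ for all nonnegative functions $f_s$.

Let $d=1$. By scaling, we may assume $f_s(x)=1+\alpha_s(x-y)$. Then $|\alpha_s|\le5$ and $0\le f_s\le5$. Put $A=\sum_s\alpha_s^2$ and $u=\eta\sum_s|\alpha_s|\le1$. When the product is expanded, the linear terms have mean zero. Hence
$$\mathbb E\prod_sf_s(x^s)\le1+(e^u-1-u)+10^q\zeta A\le1+(\eta^2q+10^q\zeta)A\le e^{\epsilon A/200}.$$
Taylor's theorem gives $v^a\ge1+a(v-1)+a\epsilon(v-1)^2/10$ on $[0,5]$. Since $f_s$ has variance at least $4\alpha_s^2/25$, we get
$$\|f_s\|_{L^a}\ge(1+a\epsilon\alpha_s^2/100)^{1/a}\ge e^{\epsilon\alpha_s^2/200}.$$
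This settles $d=1$. For $d>1$, condition on the first $d-1$ columns and apply this case to the last one. Then apply the induction hypothesis to the functions $(\mathbb E_{x_d}f_s^a)^{1/a}$. □

From now on, let
$$\ell=\lceil\ln n\rceil,\qquad N=\ell^4,\qquad L=\ell^6.$$
For $h:[d]\to[d']$ and $z\in[0,1]^{d'}$, write $z\circ h=(z_{h(1)},\dots,z_{h(d)})$. The next lemma reduces the dimension while increasing the relative measure of polynomially many sets by at most a constant factor.

**Lemma 3.2.** *For each $\kappa\ge1$ there is $C_1\ge1$ such that the following holds for all large $n$. Let $k\ge\ell^{120}$ be a multiple of $N$, let $k^2\le d\le n$, and let $y\in[\beta,1-\beta]^d$ with $1/5\le\beta\le1/4$. Let $W\subseteq\{0,1\}^d$ and $0<\tau\le1$ satisfy $\tau\mu_y(W)\ge e^{-L}$. Let $\mathcal U$ be a family of at most $k^\kappa$ subsets of $W$, each of measure at most $\tau\mu_y(W)$.*

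*Then there are $d'$, a map $h:[d]\to[d']$, a vector $y'\in[\beta-2/N,1-\beta+2/N]^{d'}$ and a set $W'\subseteq\{0,1\}^{d'}$ such that:*

*(a) $h$ is injective on $\{i:i\le k^{1/3}\}$ and maps $[k^2]$ onto $[d']$;*

*(b) $z\circ h\in W$ for all $z\in W'$, and $\mu_{y'}(W')\ge e^{-2N\ell}\mu_y(W)$;*

*(c) $\mu_{y'}(\{z\in W':z\circ h\in U\})\le C_1\tau\,\mu_{y'}(W')$ for all $U\in\mathcal U$.*

*Proof.* **The random map.** Let $\mathcal G$ be the set of multiples of $1/N$ in $[\beta-2/N,1-\beta+2/N]$. It is symmetric about $1/2$ and has at most $N$ elements. Index the new coordinates by $\mathcal G\times[k]$, put $y'_{g,j}=g$, and let
$$Z=\Big\{z\in\{0,1\}^{\mathcal G\times[k]}:\sum_jz_{g,j}=gk\text{ for all }g\in\mathcal G\Big\}.$$
The measure $\mu_{y'}$ is constant on $Z$. Since $gk$ is the mode of the corresponding binomial distribution, $\mu_{y'}(Z)\ge(k+1)^{-N}$.

Put $\theta=k^{-1/4}$. Choose $h(i)=(g_i,j_i)$ independently for each $i\in[d]$, with $j_i$ uniform in $[k]$ and independent of $g_i$. With probability $\theta$, choose $g_i$ uniformly from $\mathcal G$. Otherwise, round $(y_i-\theta/2)/(1-\theta)$ at random to an adjacent multiple of $1/N$, preserving its mean. In this second case $|g_i-y_i|\le\theta+1/N\le2/N$, so $g_i\in\mathcal G$. Overall, $\mathbb Eg_i=y_i$. Therefore $z\circ h$ has law $\mu_y$ for every fixed $z\in Z$.

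By a union bound, (a) fails with probability at most $k^{-1/3}+Nk\exp(-k^{3/4}/N)=o(1)$.

**A moment bound.** For $U\subseteq\{0,1\}^d$, let $X(U)$ be the fraction of $z\in Z$ with $z\circ h\in U$. Then $\mathbb EX(U)=\mu_y(U)$. Put $q=\lfloor\frac18\log_{10}k\rfloor$, so that $(\ln k)/20\le q\le\ell$. Call a tuple $(z^1,\dots,z^q)$ *typical* if
$$\Big|\frac1k\sum_{j}\prod_{s\in S}(z^s_{g,j}-y_i)-(g-y_i)^{|S|}\Big|\le\theta\qquad\text{for all }i\in[d],\ g\in\mathcal G,\ S\subseteq[q].$$
Apply Hoeffding's inequality to independent samples from $\mu_{y'}$, and then condition on all samples lying in $Z$. This shows that the fraction of atypical tuples in $Z^q$ is at most
$$(k+1)^{Nq}\cdot2dN2^q\,e^{-\sqrt k/2}\le e^{-Lq}.$$
Here we used $\sqrt k\ge\ell^{60}$ and $\ln(k+1)\le\ell$.

For a fixed typical tuple in $Z^q$, the points $x^s=z^s\circ h$ satisfy
$$\Big|\mathbb E\prod_{s\in S}(x^s_i-y_i)\Big|\le\mathbb E|g_i-y_i|^{|S|}+\theta\le(2/N)^{|S|}+2\theta.$$
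Lemma 3.1 applies with $\eta=2/N$, $\zeta=2\theta$ and $\epsilon=1/L$, because $\eta^2q\le4\ell^{-7}$ and $10^q\zeta\le2\ell^{-15}$. Suppose that $\mu_y(U)\le u$, where $e^{-L}\le u\le1$. Then $u^{1/(1+\epsilon)}\le u^{1-\epsilon}\le eu$. Averaging over $Z^q$ gives
$$\mathbb EX(U)^q\le(eu)^q+e^{-Lq}\le(6u)^q.\tag{1}$$

**The choice of $h$.** Let $C_0=e^{20(\kappa+1)}$. By (1) and Markov's inequality, each $U\in\mathcal U$ satisfies $X(U)\le6C_0\tau\mu_y(W)$, except with probability $C_0^{-q}\le k^{-\kappa-1}$. Applied to $W$, (1) implies $\mathbb EX(W)^2\le36\mu_y(W)^2$. By the Paley-Zygmund inequality, $X(W)\ge\mu_y(W)/2$ with probability at least $1/144$.

Hence some $h$ satisfies all these bounds and (a). Put $W'=\{z\in Z:z\circ h\in W\}$. Then $\mu_{y'}(W')=\mu_{y'}(Z)X(W)$, which gives (b). The relative measure in (c) is $X(U)/X(W)$, so (c) holds with $C_1=12C_0$. □

## 4 The Lower Bound.

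In this section $M$ is regular and $n$ is sufficiently large in terms of $M$. Implied constants may depend on $M$. Call $y\in[0,1]^n$ *moderate* if all its coordinates lie in $\{0,1\}\cup[1/4,3/4]$.

Property 6 alone gives the next lemma with the factor $1/p(n)$ in place of $\ell^{-C}$. This difference is the source of our improvement.

**Lemma 4.1.** *There is a constant $C=C(M)$ with the following property. Let $y$ be moderate, and let $W\subseteq\{0,1\}^n$ satisfy $\mu_y(W)\ge n^{-3}$. Suppose that all points of $W$ violate an inequality $cx\le\delta$ that is valid for $M(P)$. Then some inequality valid for $P$ is violated on a subset of $W$ of measure at least $\ell^{-C}\mu_y(W)$.*

*Proof.* Let $F$ be the smallest face containing $y$, and let $d=\dim F$. We may assume $W\subseteq F$. If $d=0$, then $y\notin P$ by Property 1, and we are done. Otherwise identify $F$ with $[0,1]^d$, keeping the order of the coordinates. Describe $P$ by $a_ix\le b_i$, $i\in[m]$, and put $U_i=\{x\in W:a_ix>b_i\}$.

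Let $k_j=\ell^{120\cdot6^j}$, and let $J\ge0$ be minimal with $k_J^2\ge d$. Then $J\le1+\log_6\ell$. Fix $\kappa\ge1$ with $p(k^{12}+1)\le k^\kappa$ for all $k\ge2$, and take $C_1$ from Lemma 3.2. We can choose $C$, depending only on $p$, so that
$$p(k_0^2+1)\,C_1^J<\ell^C.\tag{2}$$

Suppose that $\mu_y(U_i)<\ell^{-C}\mu_y(W)$ for all $i$. For $j=J,J-1,\dots,0$, we construct a map $H_j:[d]\to[d_j]$, a vector $y^j\in[0,1]^{d_j}$, and sets $W_j\subseteq\{0,1\}^{d_j}$ and $I_j\subseteq[m]$. With
$$R_j=\{z\circ H_j:z\in[0,1]^{d_j}\},\qquad\tau_j=C_1^{J-j}\ell^{-C},\qquad\beta_j=\tfrac14-\tfrac{2(J-j)}N,$$
they will satisfy the following.

- (i) $H_j$ is injective on $\{i\in[d]:i\le k_j^{1/3}\}$ and maps $\{i\in[d]:i\le k_j^2\}$ onto $[d_j]$.
- (ii) $|I_j|\le p(k_j^2+1)$, and $cx\le\delta$ is valid for $M(R_j\cap P[I_j])$.
- (iii) $y^j\in[\beta_j,1-\beta_j]^{d_j}$, $\mu_{y^j}(W_j)\ge n^{-3}e^{-2N\ell(J-j)}$, and $z\circ H_j\in W$ for all $z\in W_j$.
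- (iv) For $i\in I_j$, the set $U_i^j=\{z\in W_j:z\circ H_j\in U_i\}$ has measure at most $\tau_j\mu_{y^j}(W_j)$.

For $j=J$, take the identity map, $y^J=y$ and $W_J=W$. Obtain $I_J$ from Lemma 2.2 with $R=F$ and $K=d$.

Suppose stage $j+1$ has been constructed. Since $k_{j+1}^{1/3}=k_j^2<d$, we can renumber $[d_{j+1}]$ so that $H_{j+1}(i)=i$ for $i\le k_j^2$. Apply Lemma 3.2 with $k=k_j$ and $\tau=\tau_{j+1}$ to $y^{j+1}$, $W_{j+1}$ and the sets $U_i^{j+1}$, $i\in I_{j+1}$. Its hypotheses hold: there are at most $p(k_j^{12}+1)$ sets, $\tau_{j+1}\le1$ by (2), $\beta_{j+1}\ge1/5$, and
$$\tau_{j+1}\mu_{y^{j+1}}(W_{j+1})\ge e^{-O(\ell^5\log\ell)}\ge e^{-L}.$$
Put $H_j=h\circ H_{j+1}$, $y^j=y'$ and $W_j=W'$. This gives (i) and (iii), and it gives (iv) for all $i\in I_{j+1}$. As $R_j\subseteq R_{j+1}$, the inequality $cx\le\delta$ is valid for $M(R_j\cap P[I_{j+1}])$. Lemma 2.2 with $K=k_j^2$ now yields a set $I_j\subseteq I_{j+1}$ satisfying (ii).

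Finally, let $z\in W_0$. The integral point $z\circ H_0\in R_0$ violates $cx\le\delta$. By (ii) and Property 1, it is not in $P[I_0]$. Thus the sets $U_i^0$, $i\in I_0$, cover $W_0$. This forces $|I_0|\tau_0\ge1$, contradicting (2). □

We now treat many rounds at once. Put
$$r=\Big\lfloor\frac{\ln n}{C\ln\ell}\Big\rfloor,\qquad\Lambda=2\ln n,$$
and note that $r/\Lambda\in\Omega(1/\log\log n)$.

**Lemma 4.2.** *Let a moderate point $y$ violate an inequality $cx\le\delta$ that is valid for $M^{(r)}(P)$. Let $F$ be the smallest face containing $y$, with center $o$. Suppose that $y$ is the point of $\mathrm{aff}(F)\cap\{x:cx\ge cy\}$ nearest to $o$. Then there is $y'\in F\setminus P$ with*
$$\|y'-y\|^2\le\Lambda\qquad\text{and}\qquad\|y'-o\|^2\le\|y-o\|^2+\Lambda.$$

*Proof.* Let $\bar c$ agree with $c$ on the free coordinates of $F$ and vanish elsewhere. The hypothesis gives $y-o=\lambda\bar c$ with $\lambda\ge0$. Put $B(x)=\bar c(x-y)$, and let $W$ be the set of vertices $x$ of $F$ with $0\le B(x)\le\|\bar c\|_\infty$. All points of $W$ violate $cx\le\delta$.

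We claim that $\mu_y(W)\ge n^{-2}$. This is trivial if $\bar c=0$. Otherwise, note that a Bernoulli variable with mean in $[1/4,3/4]$ has fourth central moment at most three times its squared variance. Hence $\mathbb EB^4\le3(\mathbb EB^2)^2$ under $\mu_y$, and Hölder's inequality gives $(\mathbb E|B|)^2\ge\mathbb EB^2/3$. Since $\mathbb EB=0$, the Cauchy-Schwarz inequality shows that $B>0$ and $B<0$ each have probability at least $1/12$.

Draw two independent points from $\mu_y$, and change the first into the second one coordinate at a time, in a fixed order. Every intermediate point has law $\mu_y$. With probability at least $1/144$, the value of $B$ starts negative and ends positive. In that event the first point with $B\ge0$ lies in $W$. Thus $\mu_y(W)\ge1/(144n)\ge n^{-2}$.

Apply Lemma 4.1 successively to $M^{(r-1)}(P),\dots,M(P),P$. As $\ell^{Cr}\le n$, all sets encountered have measure at least $n^{-3}$. We obtain a set $W'\subseteq W$ with $\mu_y(W')\ge n^{-3}$ whose points all violate one inequality valid for $P$. Its conditional mean $y'=\mathbb E[x\mid x\in W']$ therefore lies in $F\setminus P$.

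For every vector $v$, Jensen's inequality and Hoeffding's lemma give
$$\mu_y(W')\,e^{v(y'-y)}\le\mathbb Ee^{v(x-y)}\le e^{\|v\|^2/8}.$$
Taking $v=4(y'-y)$ yields $\|y'-y\|^2\le\frac32\ln n$. Moreover,
$$(y-o)(y'-y)=\lambda B(y')\le\lambda\|\bar c\|_\infty=\|y-o\|_\infty\le\tfrac14.$$
Hence $\|y'-o\|^2\le\|y-o\|^2+\frac12+\frac32\ln n$, which completes the proof. □

To handle coordinates that leave $[1/4,3/4]$, we truncate the squared distance from the center. Define
$$\psi(u)=\min\{(u-\tfrac12)^2,\tfrac1{16}\},\qquad\Psi(x)=\sum_i\psi(x_i),\qquad S(\rho)=\{x\in[0,1]^n:\Psi(x)\le\rho\}.$$

**Lemma 4.3.** *If $S(\rho+\Lambda)\subseteq P$, then $S(\rho)\subseteq M^{(r)}(P)$.*

*Proof.* Otherwise some inequality $cx\le\delta$ valid for $M^{(r)}(P)$ is violated in $S(\rho)$. Among the violating points of $S(\rho)$, call those with the most integral coordinates *extreme*. The fractional coordinates of an extreme point lie in the open interval $(1/4,3/4)$. Indeed, any other fractional coordinate could be set to 0 or 1 without changing $\Psi$ or decreasing $cx$.

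Let $y$ be extreme, and let $F$ be the smallest face containing it, with center $o$. For $x\in F$ we have
$$\Psi(x)\le\Psi(o)+\|x-o\|^2,\tag{3}$$
with equality if the free coordinates of $x$ lie in $[1/4,3/4]$.

Let $y^*$ be the point of $\mathrm{aff}(F)\cap\{x:cx\ge cy\}$ nearest to $o$. Every point $x$ of the segment $[y,y^*]$ satisfies $cx>\delta$ and $\|x-o\|\le\|y-o\|$. If the free coordinates of $x$ lie in $[1/4,3/4]$, then $x$ is extreme by (3), so they lie in $(1/4,3/4)$. The set of such $x$ contains $y$ and is both closed and open in the segment. Hence $y^*$ is moderate and extreme.

Lemma 4.2, applied to $y^*$, and (3) now give a point $y'\notin P$ with $\Psi(y')\le\Psi(y^*)+\Lambda\le\rho+\Lambda$. This is a contradiction. □

**Theorem 4.4.** *Let $M$ be regular, and let $P\subseteq[0,1]^n$ satisfy $P_I=\emptyset$. Suppose that $P$ contains every point of the cube within Euclidean distance $R$ of its center, where $R\ge\sqrt{8\ln n}$. Then $\mathrm{rk}_M(P)\in\Omega(R^2/\log\log n)$.*

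*Proof.* Since $\psi(u)\ge(u-\frac12)^2/4$ on $[0,1]$, we have $S(R^2/4)\subseteq P$. Let $j=\lfloor R^2/(4\Lambda)\rfloor\ge1$. By $j$ applications of Lemma 4.3, the center of the cube lies in $M^{(jr)}(P)$. Thus $\mathrm{rk}_M(P)>jr$. □

Our main theorem follows.

**Theorem 4.5.** *Let $M$ be regular, and let $P\subseteq[0,1]^n$ with $P_I=\emptyset$ meet all $k$-dimensional faces, where $n-2k\ge\sqrt{32n\ln n}$. Then*
$$\mathrm{rk}_M(P)\in\Omega\Big(\frac{(n-2k)^2}{n\log\log n}\Big).$$
*In particular, $\mathrm{rk}_M(P)\in\Omega(n/\log\log n)$ if $k\le(1/2-\epsilon)n$ for a fixed $\epsilon>0$.*

*Proof.* Use the coordinates $v_i=2x_i-1$, and let $av\le b$ be valid for $P$. After changing signs and relabeling, assume $a_1\ge\dots\ge a_n\ge0$. Since $P$ meets the face $v_1=\dots=v_{n-k}=1$,
$$b\ge\sum_{i\le n-k}a_i-\sum_{i>n-k}a_i\ge\sum_{i\le n-2k}a_i.$$
So $av\le b$ holds whenever $\|v\|_\infty\le1$ and $\|v\|_1\le n-2k$. Hence $P$ contains all such points. As $\|v\|_1\le\sqrt n\|v\|$, Theorem 4.4 applies with $R=(n-2k)/(2\sqrt n)$. □

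The constant $1/2$ cannot be increased. For odd $n$, the polytope $\{x\in[0,1]^n:\sum_ix_i=n/2\}$ meets all faces of dimension $(n+1)/2$ and has Gomory-Chvátal rank 1.

**Corollary 4.6.** *Let $P\subseteq[0,1]^n$ with $P_I=\emptyset$ have rank $n$ for some admissible procedure. Then $\mathrm{rk}_M(P)\in\Omega(n/\log\log n)$ for every regular $M$.*

*Proof.* By Pokutta and Schulz [2013, Theorem 4.3], such a polytope meets every edge of the cube. Apply Theorem 4.5 with $k=1$. □

## 5 A Matching Cutting-Plane Procedure.

The *literals* on $[0,1]^n$ are the $2n+2$ functions $0$, $1$, $x_i$ and $1-x_i$. We denote their set by $\mathcal L_n$. A *substitution* is a map between cubes whose coordinates are literals. For a face $G$, let $\Delta_G(x)$ be the $\ell_1$-distance from $x$ to $G$. This is a sum of literals, one for each fixed coordinate.

Suppose that some polytopes have been declared *refutable*. We require that the empty polytope is refutable, that subpolytopes of refutable polytopes are refutable, and that no refutable polytope contains a 0/1 point. Define
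$$M(P)=\{x\in P:\Delta_G(x)\ge1\text{ for all faces }G\text{ such that }P\cap G\text{ is refutable}\}.\tag{4}$$
The operator "+" has this form, which also resembles the verification scheme of Dey and Pokutta [2014].

**Lemma 5.1.** *The operator (4) has Properties 1–4. It commutes with every injective substitution $\pi$ such that $Q$ is refutable if and only if $\pi(Q)$ is. It has Property 6 if, whenever $P\cap G$ is refutable, so is $P[I]\cap G$ for some $I$ of size polynomial in $n$.*

*Proof.* Properties 1 and 2 are immediate, and Property 4 follows by taking $G$ to be a facet. For the nontrivial inclusion in Property 3, let $x\in M(P)\cap F$, and let $P\cap F\cap G$ be refutable. If $F\cap G=\emptyset$, then $\Delta_G(x)\ge1$. Otherwise $\Delta_G(x)=\Delta_{F\cap G}(x)\ge1$.

Next, let $z\in M(Q)$, and let $\pi(Q)\cap G$ be refutable. If $\pi^{-1}(G)=\emptyset$, then the sum $\Delta_G\circ\pi$ contains the literal 1 or two complementary literals, so it is at least 1. Otherwise $G'=\pi^{-1}(G)$ is a face, $Q\cap G'$ is refutable, and $\Delta_G(\pi(z))\ge\Delta_{G'}(z)\ge1$. Thus $\pi(M(Q))\subseteq M(\pi(Q))$.

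For the converse, choose for each variable one coordinate of $\pi$ in which it occurs. Every face $G'$ equals $\pi^{-1}(G)$ for a face $G$ that fixes only chosen coordinates, and then $\Delta_G\circ\pi=\Delta_{G'}$. This gives the reverse inclusion.

Finally, by Helly's theorem, an inequality valid for $M(P)$ is implied within the cube by at most $n+1$ of the inequalities in (4), counting those of $P$. This proves the last assertion. □

Our notion of refutability must survive arbitrary identifications of variables. We obtain it from small approximations of product distributions, objects familiar from derandomization (Even et al. [1992]). Put $K_t=2^{5^t}$. For $u\in\mathcal L_n^t$, let $G(u)$ be the set of points of the cube at which $u_1,\dots,u_t$ all vanish. It is a face or is empty.

**Definition 5.2.** *A* certificate of order $t\ge1$ *for $Q\subseteq[0,1]^n$ consists of a probability distribution $\xi$ on $\mathcal L_n$, invariant under $v\mapsto1-v$, and a nonnegative measure $\omega$ on $\mathcal L_n^t$, such that:*

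*(a) $Q\cap G(u)=\emptyset$ for every $u$ in the support of $\omega$;*

*(b) $|\omega(S_1\times\dots\times S_t)-\xi(S_1)\cdots\xi(S_t)|\le1/K_t$ for all $S_1,\dots,S_t\subseteq\mathcal L_n$;*

*(c) the support of $\omega$ has at most $K_t^5$ elements.*

*Let $\mathrm{RC}$ be the operator (4) in which a polytope is refutable if it has a certificate of some order.*

The three requirements on refutable polytopes hold. For the empty polytope, take $t=1$ and let $\xi=\omega$ be uniform on $\{0,1\}$. Certificates pass to subpolytopes. Finally, let $x$ be a 0/1 point, and let $S$ be the set of literals vanishing at $x$. Then $\xi(S)=1/2$, so $\omega(S^t)\ge2^{-t}-1/K_t>0$. By (a), $x\notin Q$.

**Lemma 5.3.** *Suppose that $\xi$ and $\omega$ are as above, involve at most $K_t^2$ literals, satisfy (a), and satisfy (b) with error $1/(2K_t)$, but need not satisfy (c). Then $Q$ has a certificate of order $t$.*

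*Proof.* The total mass $w$ of $\omega$ lies in $[1/2,2]$. Draw $K_t^5$ independent tuples from $\omega/w$, and give each the weight $w/K_t^5$. By Hoeffding's inequality, the mass of a given product set changes by more than $1/(2K_t)$ with probability at most $2e^{-K_t^3/8}$. There are at most $2^{tK_t^2}$ relevant product sets, and $K_t\ge16t$. So some outcome satisfies (b). □

The key fact is that a certificate in low dimension can be shortened.

**Lemma 5.4.** *If $Q\subseteq[0,1]^n$ has a certificate, then it has one whose support has at most $(2n+2)^{25}$ elements.*

*Proof.* Take a certificate of minimum order $t$. The case $t=1$ is clear. For $t\ge2$, we have $K_t^5=K_{t-1}^{25}$, so it suffices to prove $K_{t-1}<2n+2$.

Suppose that $2n+2\le K_{t-1}$. Put $\eta=K_t^{-1/2}$, and define
$$\omega'(u_1,\dots,u_{t-2},v)=\begin{cases}\omega(u_1,\dots,u_{t-2},v,v)/\xi(v)&\text{if }\xi(v)\ge\eta,\\0&\text{otherwise.}\end{cases}$$
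Deleting a repeated literal does not change $G(u)$, so (a) persists. For all $S_1,\dots,S_{t-2}$ and $v$, we have
$$|\omega'(S_1\times\dots\times S_{t-2}\times\{v\})-\xi(S_1)\cdots\xi(S_{t-2})\xi(v)|\le\eta.$$
This is trivial if $\xi(v)<\eta$, and otherwise it follows on dividing (b) by $\xi(v)$. Summing over $v$, the error on any product set is at most $K_{t-1}\eta=K_{t-1}^{-3/2}\le1/(2K_{t-1})$. Lemma 5.3 gives a certificate of order $t-1$, a contradiction. □

**Lemma 5.5.** *The operator $\mathrm{RC}$ has Properties 1–8.*

*Proof.* Let $\pi$ be a substitution with $\pi(Q')\subseteq Q$. Pushing a certificate for $Q$ forward under $v\mapsto v\circ\pi$ gives a certificate for $Q'$. Indeed, this map respects complementation, preimages of product sets are product sets, supports do not grow, and $\pi(G(u\circ\pi))\subseteq G(u)$.

An injective substitution has a left inverse that is again a substitution. Hence it preserves refutability in both directions. Lemma 5.1 now gives all properties except Property 6.

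Let $P\cap G$ be refutable, and take a certificate as in Lemma 5.4. By Helly's theorem, each relation $P\cap G\cap G(u)=\emptyset$ needs at most $n+1$ inequalities of $P$. So the certificate works for $P[I]\cap G$ for some $I$ with $|I|\le(n+1)(2n+2)^{25}$. Property 6 follows from Lemma 5.1. □

**Theorem 5.6.** *The procedure $\mathrm{RC}$ is strongly admissible and symmetric, and $\mathrm{rk}_{\mathrm{RC}}(P)\in O(n/\log\log n)$ for all $P\subseteq[0,1]^n$ with $P_I=\emptyset$.*

*Proof.* Only the rank bound remains. Suppose that $Q$ misses all $j$-dimensional faces, and let $G$ be a face of dimension $j+t$. We claim that $Q\cap G$ is refutable if $t=1$ or $j\ge K_t^2$. It then follows that $\mathrm{RC}(Q)$ misses $G$.

If $t=1$, let $\xi=\omega$ be uniform on $\{x_i,1-x_i\}$, where $x_i$ is a free coordinate of $G$. If $j\ge K_t^2$, choose $d=t^2K_t$ free coordinates of $G$, and let $\xi$ be uniform on their $2d\le K_t^2$ literals. Let $\omega$ be the restriction of $\xi^{\otimes t}$ to tuples with $t$ distinct variables. The discarded mass is at most $\binom t2/d\le1/(2K_t)$. For each remaining tuple $u$, the face $G\cap G(u)$ has dimension $j$, so $Q$ misses it. Lemma 5.3 proves the claim.

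Initially, $P$ misses all faces of dimension 0. Let $t$ be maximal with $K_t^2\le\sqrt n$, so that $t\in\Theta(\log\log n)$. After $\lceil\sqrt n\rceil$ rounds that increase $j$ by 1, each round increases $j$ by $t$, until $n-j<t$. At most $t$ further rounds reach $j=n$. Thus the rank is at most $\lceil\sqrt n\rceil+n/t+t$. □

We next show that Theorem 4.5 fails without regularity. The reason is that Property 5 only concerns copies appended as the last coordinate.

**Proposition 5.7.** *Some admissible procedure has rank $O(n/\log n)$ on all $P\subseteq[0,1]^n$ with $P_I=\emptyset$.*

*Proof.* For $0\le m\le n$, let $\mathcal F_m$ be the set of faces that fix exactly $x_1,\dots,x_m$, and put $m^+=\min\{n,m+\lfloor\log_2(m+2)\rfloor\}$. Call $Q$ refutable if, for some $m$, it lies in a face of $\mathcal F_m$ and misses all faces of $\mathcal F_{m^+}$. The three requirements are clear, and flips preserve refutability.

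For $m\le n$, the condition holds for $Q$ if and only if it holds for a given duplication of $Q$. In dimension $n+1$, the value $m=n+1$ applies only to the empty polytope. So duplications preserve refutability in both directions.

To verify that $P\cap G$ is refutable, one checks $m$ inequalities of the form $x_i\le0$ or $x_i\ge1$, and disjointness from at most $m+2$ faces. By Helly's theorem, each check needs at most $n+1$ inequalities of $P$. Hence (4) is admissible by Lemma 5.1.

If a polytope misses all faces of $\mathcal F_{m^+}$, then its closure misses all faces of $\mathcal F_m$. The sequence $0,0^+,0^{++},\dots$ reaches $n$ in $O(n/\log n)$ steps. Traversing it backwards proves the bound. □

**Remark 5.8.** The operator "+" of Pokutta and Schulz [2013, Definition 7.1] adds $\Delta_G\ge1$ whenever $P$ misses all subfaces of $G$ obtained by fixing some set of at most $\lceil\log n\rceil$ further coordinates. Consider the cropped cube
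$$A_k=\{x\in[0,1]^k:\Delta_{\{v\}}(x)\ge\tfrac12\text{ for all }v\in\{0,1\}^k\}.$$
It meets every edge, so all its +-cuts have $\dim G\le\lceil\log k\rceil$. For large $k$, the center therefore lies in $A_k^+$. Now duplicate coordinates until $\lceil\log n\rceil\ge k$. Fixing the original $k$ coordinates shows that the +-closure of the new polytope is empty. Thus "+" does not have Property 5.

## 6 Universal Lower Bounds for Systems of Polynomial Size.

Counting violated points gives only a constant lower bound when $P$ has polynomially many inequalities. Lemma 4.2 has no such limitation. Moreover, its parameter $\Lambda$ does not depend on $M$, which allows one family to be hard for all regular procedures.

Let $\Gamma$ be an unsatisfiable formula in conjunctive normal form with $m$ variables and no empty clause. Let $D\ge1$ be the least depth of a decision tree that finds a falsified clause under every assignment. Replace each variable by the parity of a block of $t$ new variables, and put $n=mt$. The polytope $P(\Gamma,t)\subseteq[0,1]^n$ is defined as follows. For each clause and each 0/1 assignment to its blocks whose parities falsify the clause, include $\Delta_G\ge1$, where $G$ is the face given by that assignment. This polytope has no integral point.

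**Theorem 6.1.** *If $M$ is regular and $t\ge800\ln n$, then $\mathrm{rk}_M(P(\Gamma,t))\in\Omega(Dt/\log\log n)$.*

*Proof.* For a partial assignment $\sigma$ to the variables of $\Gamma$, let $D(\sigma)$ be the least depth needed to find a falsified clause for all assignments extending $\sigma$. Call $\sigma$ *good* if $D(\sigma)\ge D-|\sigma|$. The empty assignment is good. A good assignment has a good extension to any given further variable, since otherwise querying that variable would give a shallower tree. A good assignment with $|\sigma|<D$ falsifies no clause.

Put $T=t/64$. For a block $B$, let $E_B(x)=\sum_{i\in B}\psi(x_i)$. Call $B$ *closed* at $x$ if all its coordinates are integral, and *open* if $E_B(x)\le2T$. An open block has at least $t/2$ coordinates in $(1/4,3/4)$. Define
$$\Psi^*(x)=\sum_B\min\{E_B(x),T\}.$$
Let $S^*(\rho)$ consist of the points $x$ of the cube such that $\Psi^*(x)\le\rho$, each block is open or closed, and the parities of the closed blocks form a good assignment.

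We have $S^*(\rho)\subseteq P(\Gamma,t)$ for $\rho<DT$. Indeed, an inequality involving an open block has left-hand side at least $t/8\ge1$. An inequality involving only closed blocks holds because fewer than $D$ blocks are closed.

We claim that $S^*(\rho+\Lambda)\subseteq Q$ implies $S^*(\rho)\subseteq M^{(r)}(Q)$. Suppose instead that some inequality $cx\le\delta$ valid for $M^{(r)}(Q)$ is violated in $S^*(\rho)$. Again call the violating points of $S^*(\rho)$ with the most integral coordinates extreme. As in Lemma 4.3, their fractional coordinates lie in $(1/4,3/4)$.

In addition, $E_B<T$ for each open block $B$ of an extreme point. Otherwise, set every coordinate of $B$ to the 0/1 value that maximizes $c_ix_i$. Each of the at least $t/2\ge4$ fractional coordinates increases $cx$ by at least $|c_i|/4$. If the resulting parity does not give a good assignment, flip the formerly fractional coordinate with the smallest $|c_i|$. Altogether, $cx$ does not decrease, $\Psi^*$ is unchanged, and $B$ becomes closed. This contradicts extremality.

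Let $y$ be extreme, and define $F$, $o$ and $y^*$ as in Lemma 4.3. For $x\in F$, we have
$$\Psi^*(x)\le\Psi^*(o)+\|x-o\|^2.$$
Equality holds if the free coordinates of $x$ lie in $[1/4,3/4]$ and $E_B(x)\le T$ for all blocks open at $y$. A point of $[y,y^*]$ that satisfies these conditions is extreme, so it satisfies them strictly. By connectedness, $y^*$ satisfies them and is extreme.

Lemma 4.2 gives $y'\in F\setminus Q$ with $\Psi^*(y')\le\rho+\Lambda$ and $\|y'-y^*\|^2\le\Lambda$. The closed blocks are unchanged. The function $\sqrt{E_B}$ is 1-Lipschitz, and $\Lambda\le0.16\,T$. So each block open at $y^*$ satisfies
$$\sqrt{E_B(y')}\le\sqrt T+\sqrt\Lambda\le\sqrt{2T}$$
and remains open. Hence $y'\in S^*(\rho+\Lambda)\subseteq Q$, a contradiction. This proves the claim.

The center of the cube lies in $S^*(0)$. With $j=\lfloor DT/(2\Lambda)\rfloor\ge1$, the claim shows that it survives $jr\in\Omega(Dt/\log\log n)$ rounds. □

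**Corollary 6.2.** *There is an explicit infinite family of integer-empty polytopes $P_n\subseteq[0,1]^n$, each defined by $n^{O(1)}$ clause inequalities, such that $\mathrm{rk}_M(P_n)\in\Omega(n/\log\log n)$ for every regular $M$.*

*Proof.* Tseitin formulas on bounded-degree expanders have $m$ variables and $O(m)$ clauses of bounded width, and they require resolution width $\Omega(m)$ (Ben-Sasson and Wigderson [2001]). A decision tree of depth $D$ gives a resolution refutation of width at most $D$, so $D\in\Omega(m)$. Take $t=\lceil1000\ln m\rceil$. For large $m$, we have $t\ge800\ln(mt)$, and $P(\Gamma,t)$ has $m\,2^{O(t)}=n^{O(1)}$ inequalities. Apply Theorem 6.1. □

## 7 Conclusion.

On integer-empty polytopes in the 0/1-cube, the best worst-case rank that a strongly admissible procedure can achieve is $\Theta(n/\log\log n)$. The same holds for symmetric admissible procedures, and in both cases the lower bound is attained by systems of polynomial size. Under Properties 1–6 alone, the answer remains $\Theta(n/\log n)$.

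Two questions are left open. We make no claim that the cuts of $\mathrm{RC}$ can be separated efficiently, and we do not know whether a regular procedure with polynomial-time separation can have worst-case rank $o(n)$. Also, the clauses in Corollary 6.2 have logarithmic width, and we do not know the smallest width for which the same lower bound holds.
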